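# Spurious Randomization in Chance-Constrained Linear Programs in Probability Measure Space: A Four-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Ito approximate a chance-constrained linear program in probability measure space by a finite linear program built from $S$ sampled decisions and $N$ scenarios. We ask what this method returns when randomization has no true value. For regular problems in any dimension $n$, it still reports a saving over the best deterministic sample solution, with probability tending to one, once $S\gg N^{n/3}$. This threshold is sharp. The saving has order $N^{-2/3}$. We find its limit law and bound its mean independently of the dimension. The saving is paid for by risk that the sample does not show. Priced at the Lagrange multiplier, the expected extra risk is asymptotically $4/3$ of the expected saving, whatever the cost, constraints and distribution. We also give a deterministic decision, with no tuning parameter, that never costs more than the sample-optimal measure and has smaller expected risk for large $N$.

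## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ be compact, let $J:\mathcal X\to\mathbb R$ be continuous, and let $\delta$ be a random vector. Let the constraint functions $h_i(x,\delta)$, finite in number, be continuous in $x$ and Borel in $\delta$. The violation event and the risk of a decision $x$ are
$$\Delta_x:=\{\delta:\max_i h_i(x,\delta)>0\},\qquad V(x):=\mathbb P\{\Delta_x\}.$$
We write $M(\mathcal X)$ for the Borel probability measures on $\mathcal X$, put $\mu[f]:=\int f\,d\mu$, and identify a point with its Dirac measure. For $\alpha\in(0,1)$, Shen and Ito [17] study
$$\min_{\mu\in M(\mathcal X)}\ \mu[J]\quad\text{s.t.}\quad \mu[V]\le\alpha. \tag{$P_\alpha$}$$
Its restriction to Dirac measures is the ordinary chance-constrained program $Q_\alpha$. Our first assumption is the nondegenerate form of the statement that $Q_\alpha$ has no duality gap.

**Assumption 1.** There are $\lambda>0$ and an interior point $\bar x$ of $\mathcal X$ with $V(\bar x)=\alpha$ such that:

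a. $\bar x$ is the unique minimizer over $\mathcal X$ of $\ell(x):=J(x)-J(\bar x)+\lambda(V(x)-\alpha)$;

b. $J$ and $V$ are $C^2$ near $\bar x$, the gradient $a:=\nabla V(\bar x)$ is nonzero, and $H:=\nabla^2\ell(\bar x)$ is positive definite.

Every feasible $\mu$ then satisfies $\mu[J]-J(\bar x)\ge\mu[\ell]$. Hence $\bar x$ is the only solution of $P_\alpha$, and randomization has no value. The multiplier $\lambda$ is the price of risk in units of cost.

**Assumption 2.** With $\triangle$ denoting symmetric difference:

a. there is $C_0$ such that, for all $x\in\mathcal X$ and $\varepsilon>0$,
$$\mathbb P\Big\{\bigcup_{y\in\mathcal X,\ |y-x|\le\varepsilon}\Delta_y\triangle\Delta_x\Big\}\le C_0\varepsilon;$$

b. there is a function $\rho$ such that, for all $s,t\in\mathbb R^n$,
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\mathbb P\{\Delta_{\bar x+\varepsilon s}\triangle\Delta_{\bar x+\varepsilon t}\}=\rho(t-s).$$

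Symmetry, rescaling and the triangle inequality show that $\rho$ is a seminorm. Moreover, $|a^\top t|\le\rho(t)\le C_0|t|$. Section 4.2 verifies Assumption 2 for a class of joint chance constraints. No convexity is assumed.

### 1.1 Motivation

The reason to solve $P_\alpha$ instead of $Q_\alpha$ is that a randomized decision may be cheaper. In [17], this benefit is measured by solving sample approximations of both problems and comparing their costs. The first example there reports a reduction from $0.572$ to $0.5601$.

That example satisfies Assumption 1, as we show in Section 4.1. Its true gain from randomization is therefore zero. This suggests three questions. How often does the sample approximation report a gain that does not exist? How large is that gain? What does the user lose by acting on it?

### 1.2 Related Works

Ono et al. [14] show that the true gain from randomization equals the duality gap, and that two atoms suffice for one constraint. Shen et al. [18] develop two-atom policies for Markov decision processes. Sample approximations of $Q_\alpha$ and $P_\alpha$ have consistency or feasibility guarantees [2, 13, 17]. These guarantees do not resolve the difference between the two sample solutions, because their common error of order $N^{-1/2}$ cancels in the comparison.

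The closest results come from shape-constrained statistics. Kiefer and Wolfowitz [9] bound the distance between an empirical distribution function and its concave majorant; see [3] for a general version. Its pointwise $N^{-2/3}$ limit law is due to Wang [21], with extensions in [4, 11]. For $n=1$, our limit variable is a multiple of Wang's. Our rescaling is that of Kim and Pollard [10].

For one-dimensional Brownian motion minus a parabola, Groeneboom [6] found that the parabola at the maximizer has one third of the mean of the maximum. Janson [7, (1.8)] records the resulting factor $4/3$. Lemma 3 extends this identity to constrained optimization over measures. It uses the device of differentiating an expected maximum, as in Pimentel [15]. The proof of Theorem 3 uses Groeneboom's switching relation [5]. For one-parameter processes, the set of contact with the convex minorant is studied in [12].

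We are not aware of earlier results on the sample gain from randomization or on the true risk that accompanies it.

### 1.3 Overview and Contributions

Theorem 1 gives the limit law of the spurious saving in every dimension, its strict positivity, and the number of sampled decisions at which it appears. Theorem 2 is the four-thirds law, together with a deterministic improvement of the sample-optimal measure. Theorem 3 bounds the mean saving independently of the dimension and evaluates it exactly for $n=1$.

Section 2 states these results and Section 3 proves them. Section 4 treats examples, and Section 5 concludes.

## 2 Main Results

### 2.1 The Spurious Saving

Let $\delta^{(1)},\dots,\delta^{(N)}$ be independent copies of $\delta$, and let $V_N(x)$ be the fraction of them in $\Delta_x$. Independently, let $\mathcal C_S$ consist of $S=S(N)$ independent uniform points of $\mathcal X$, called candidates. The two sample problems are
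$$\min_{x\in\mathcal X}\ J(x)\quad\text{s.t.}\quad V_N(x)\le\alpha, \tag{$\tilde Q$}$$
$$\min_{\mu\in M(\mathcal C_S)}\ \mu[J]\quad\text{s.t.}\quad \mu[V_N]\le\alpha. \tag{$\tilde P$}$$
Problem $\tilde P$ is the linear program of [17]. Problem $\tilde Q$ is their deterministic benchmark without safety margins, so both problems face the same constraint.

Let $x_N$ and $\mu_N$ be any measurable choices of optimal solutions. If a problem is infeasible, take a fixed point of $\mathcal X$ instead. The reported saving is
$$\Gamma_N:=J(x_N)-\mu_N[J].$$

To describe its limit, let $W$ be the continuous centered Gaussian field on $\mathbb R^n$ with
$$W(0)=0,\qquad \mathbb E(W(t)-W(s))^2=\lambda^2\rho(t-s).$$
Put
$$q(t):=\tfrac12t^\top Ht,\qquad Z:=q+W,\qquad z(u):=\min_{a^\top t=u}Z(t).$$
Let $\check z$ be the greatest convex minorant of $z$, and define
$$G:=z(0)-\check z(0).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

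*(i) If $S/N^{n/3}\to\infty$, then $N^{2/3}\Gamma_N\to G$ in distribution and with all moments, and $G>0$ almost surely. In particular, with probability tending to one, $\Gamma_N>0$ and no Dirac measure solves $\tilde P$.*

*(ii) If $S/N^{n/3}\to0$, then $\mathbb P\{\tilde P\text{ is feasible and }\Gamma_N\ge0\}\to0$.*

### 2.2 The Four-Thirds Law

Since $J$ is known, $\mu_N$ does cost $\Gamma_N$ less than $x_N$. The error lies in its true risk. We compare $\mu_N$ with $x_N$, and also with a measurable solution $x_N^\dagger$ of the cost-matched problem
$$\min_{x\in\mathcal X}\ V_N(x)\quad\text{s.t.}\quad J(x)\le\mu_N[J]. \tag{$\tilde Q^\dagger$}$$
This problem has a solution, because some atom of $\mu_N$ is feasible and $V_N$ takes finitely many values.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $S/N^{n/3}\to\infty$. Then*
$$\frac{\lambda\,\mathbb E\big(\mu_N[V]-V(x_N)\big)}{\mathbb E\,\Gamma_N}\longrightarrow\frac43. \tag{1}$$
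*Moreover,*
$$\frac{\lambda\,\mathbb E\big(\mu_N[V]-V(x_N^\dagger)\big)}{\mathbb E\,\Gamma_N}\longrightarrow\frac13,
\qquad
\frac{\lambda\,\mathbb E\big(\mu_N[V_N]-V_N(x_N^\dagger)\big)}{\mathbb E\,\Gamma_N}\longrightarrow-1. \tag{2}$$

On average, three units of reported saving are bought with four units of risk. The decision $x_N^\dagger$ never costs more than $\mu_N$. It looks riskier on the sample, but its expected true risk is strictly smaller for all large $N$.

**Remark 1.** By Theorem 1, $\mathbb P\{\Gamma_N>N^{-1/2}\}$ decays faster than every power of $N$. Consider the rule that uses $\mu_N$ if $\Gamma_N>N^{-1/2}$ and $x_N^\dagger$ otherwise. Under our assumptions it has the improvement (2). On other problems it retains any saving that stays bounded away from zero.

### 2.3 A Dimension-Free Bound

Define
$$\kappa:=\frac1{a^\top H^{-1}a},\qquad e:=\kappa H^{-1}a,\qquad \Lambda:=\Big(\frac{\lambda^4\rho(e)^2}{\kappa}\Big)^{1/3}.$$
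Note that $a^\top e=1$. Differentiating the optimality conditions of $Q_\alpha$ in $\alpha$ shows that $e$ is the derivative of the solution and $\kappa$ is the second derivative of the optimal cost. Thus $\Lambda$ depends only on the one-dimensional path of optimal decisions.

For a two-sided standard Brownian motion $B$, let
$$\beta:=\mathbb E\max_u\,(B(u)-u^2)=0.7906\ldots$$
The numerical value follows from [8] by Brownian scaling.

**Theorem 3.** *Under Assumptions 1 and 2, in every dimension,*
$$0<\mathbb EG\le\beta\Lambda.$$
*If $n=1$, then $\mathbb EG=\frac{2^{4/3}}3\beta\Lambda=(0.6641\ldots)\,\Lambda$.*

Adding variables that enter only through a separate positive definite quadratic cost leaves $G$ and $\Lambda$ unchanged. So in each dimension the constant $\beta$ is within a factor $1.2$ of the best possible.

**Remark 2.** Active bounds can be included. Suppose that $\mathcal X$ is a box with $k$ bounds active at $\bar x$, all with positive multipliers. Suppose also that the conditions on $a$, $H$ and $\rho$ hold in the free coordinates. Substituting $x_i=\bar x_i\pm w_i^2$ in the active coordinates gives a problem satisfying Assumptions 1 and 2.

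The proofs use uniform sampling only through the fact that, for each ball $O$, the set $\bar x+sO$ has mass $c_Os^n$ for small $s$, with $c_O>0$. After the substitution, with random signs for the $w_i$, this mass is $c_Os^{n+k}$. The theorems therefore hold with the threshold $N^{(n+k)/3}$.

## 3 Proofs of Main Results

Constants $c,C>0$ may depend on the problem but not on $N$. Throughout, $N$ is sufficiently large.

### 3.1 Proof of Theorem 1

Put $r:=N^{-1/3}$ and $\xi_N:=(\alpha-V_N(\bar x))/r$. Write $x=\bar x+rt$ with $t\in T_N:=(\mathcal X-\bar x)/r$, and define
$$
\begin{aligned}
q_N(t)&:=r^{-2}\ell(x), & W_N(t)&:=\lambda r^{-2}\big[(V_N-V)(x)-(V_N-V)(\bar x)\big],\\
u_N(t)&:=\frac{J(\bar x)-J(x)}{\lambda r}, & c_N(t)&:=\frac\lambda r\big(\xi_N-u_N(t)\big).
\end{aligned}
$$
Let $Z_N:=q_N+W_N$. The function $c_N$ is continuous and equals $r^{-2}J(x)$ plus a random constant. Direct substitution gives
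$$f_N(t):=\frac{V_N(x)-\alpha}{r}=u_N(t)-\xi_N+\frac r\lambda Z_N(t)=\frac r\lambda\big(Z_N(t)-c_N(t)\big). \tag{3}$$
In these coordinates, both $\tilde P$ and $\tilde Q$ read
$$\min\ \nu[c_N]\quad\text{s.t.}\quad \nu[Z_N]\le\nu[c_N]. \tag{4}$$
For $\tilde P$, the measure $\nu$ is supported on the rescaled candidates. For $\tilde Q$, it is any point of $T_N$. Let $\nu_N$, $t_N$ and $t_N^\dagger$ be the rescaled versions of $\mu_N$, $x_N$ and $x_N^\dagger$.

Assumption 1 gives $\nabla J(\bar x)=-\lambda a$. By Taylor's theorem and compactness, $q_N\to q$ locally uniformly, and for some $c_0>0$,
$$c_0|t|^2\le q_N(t)\le C|t|^2,\qquad |u_N(t)-a^\top t|\le Cr|t|^2\qquad(t\in T_N). \tag{5}$$

**Lemma 1.** *The processes $W_N$ converge in distribution to $W$ for the topology of locally uniform convergence. The variables*
$$A_N:=\sup_{t\in T_N}\frac{|W_N(t)|}{1+|t|}$$
*are bounded in every $L^p$, $p<\infty$. The variable $A:=\sup_t|W(t)|/(1+|t|)$ has all moments.*

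*Proof.* Let $\mathbb G_N$ be the empirical process of the scenarios. Then $W_N(t)=\mathbb G_Ng_{N,t}$, where
$$g_{N,t}:=\lambda r^{-1/2}\big(1_{\Delta_{\bar x+rt}}-1_{\Delta_{\bar x}}\big).$$
For $k\ge1$, let $\mathcal F:=\{g_{N,t}:t\in T_N,\ |t|\le k\}$. By Assumption 2a, this class has an envelope $F=\lambda r^{-1/2}1_E$ with $\mathbb P\{E\}\le C_0rk$. For $0<\eta\le1$, apply the same assumption on an $\eta^2k$-net of the index set. It shows that $(3/\eta^2)^n$ brackets of $L^2$-size $C\eta\sqrt k$ cover $\mathcal F$.

We use the following maximal inequalities, valid for $p\ge2$ [20, Theorems 2.14.2 and 2.14.5]:
$$\mathbb E\|\mathbb G_N\|_{\mathcal F}\le C\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\varepsilon,\mathcal F,L^2)}\,d\varepsilon,$$
$$\big\|\,\|\mathbb G_N\|_{\mathcal F}\big\|_p\le C_p\big(\mathbb E\|\mathbb G_N\|_{\mathcal F}+N^{1/p-1/2}\|F\|_p\big).$$
The integral is at most $C\sqrt k$. Also $N^{1/p-1/2}\|F\|_p\le C\sqrt k\,(Nrk)^{1/p-1/2}\le C\sqrt k$. Summing over $k=2^j$ gives $\|A_N\|_p\le C_p\sum_{j\ge0}2^{-j/2}$.

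For fixed $k$, the classes have these properties:

- The envelopes are bounded in $L^2$ and are uniformly $o(\sqrt N)$.
- $\mathbb E(g_{N,t}-g_{N,s})^2\le C|t-s|$.
- The bracketing integrals over $[0,\varepsilon]$ tend to zero with $\varepsilon$, uniformly in $N$.
- The covariances converge to those of $W$, by Assumption 2b.

These imply the hypotheses of the central limit theorem for changing classes [19, Theorem 19.28]. It gives convergence on $\{|t|\le k\}$ to the continuous Gaussian limit $W$. Fatou's lemma gives the assertion about $A$. ∎

**Lemma 2.** *Suppose that $Sr^n\to\infty$. There are events $\Omega_N$ with $\mathbb P\{\Omega_N^c\}=O(N^{-p})$ for every $p$, and variables $K_N$ bounded in every $L^p$, with the following properties on $\Omega_N$. Both $\tilde P$ and $\tilde Q$ are feasible, $A_N\le K_N$, and*
$$\nu[|t|^2]+|\nu[c_N]|+|\nu[Z_N]|\le CK_N\qquad\text{for }\nu\in\{t_N,\nu_N,t_N^\dagger\}.$$

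*Proof.* Let $D_N$ be the least $d\ge3|e|$ for which there are rescaled candidates $t^\pm$ with $|t^\pm|\le d$ and $\pm a^\top t^\pm\ge3$. Set $D_N=\infty$ if there is no such $d$. For $C\le d\le r^{-1/4}$, each of these two regions lies in $T_N$ and contains the $d$-fold dilation of a fixed ball. Hence
$$\mathbb P\{D_N>d\}\le2\exp(-cSr^nd^n)\le2\exp(-cd).$$
Define
$$\Omega_N:=\{|\xi_N|\le1,\ A_N\le r^{-1/4},\ D_N\le r^{-1/4}\}.$$
Put $K_N:=C_1(1+A_N+D_N)^2$ on $\Omega_N$, and $K_N:=0$ elsewhere. Hoeffding's inequality, Lemma 1 and the tail bound above give the claims about $\mathbb P\{\Omega_N^c\}$ and the moments of $K_N$.

We now work on $\Omega_N$. For a large constant $C_1\ge1$, (5) gives
$$Z_N(t)\ge\tfrac{c_0}2|t|^2-K_N\quad(t\in T_N),\qquad |Z_N(t)|\le K_N\quad(|t|\le D_N). \tag{6}$$
We also have $rK_N/\lambda\le\frac12$, and $|u_N(t)-a^\top t|\le\frac12$ for $|t|\le D_N$.

By (3), $\pm f_N(t^\pm)\ge1$. So some mixture $\nu$ of $t^+$ and $t^-$ has $\nu[f_N]=0$. It is feasible in (4), and $\nu[c_N]=\nu[Z_N]\le K_N$. Thus
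$$\nu_N[Z_N]\le\nu_N[c_N]\le K_N.$$

Next, $c_N(-3e)\ge K_N$ and $c_N(3e)\le-K_N$. Hence $c_N$ takes every value in $[-K_N,K_N]$ on the segment $[-3e,3e]$. A point of this segment with $c_N=K_N$ is feasible by (6). Therefore
$$Z_N(t_N)\le c_N(t_N)\le K_N. \tag{7}$$
The first inequality in (6) now proves the claim for $\nu_N$ and $t_N$. It also gives $|\nu_N[c_N]|\le K_N$.

Finally, put $s_N:=\nu_N[c_N]-c_N(t_N^\dagger)\ge0$. By (3) and optimality in $\tilde Q^\dagger$,
$$Z_N(t_N^\dagger)+s_N\le Z_N(t')\qquad\text{whenever }c_N(t')=\nu_N[c_N]. \tag{8}$$
The segment contains such a point $t'$. So the left side is at most $K_N$, and (6) proves the claim for $t_N^\dagger$. ∎

We turn to the limit problems. Consider three classes of probability measures on $\mathbb R^n$:

- $\mathcal N_0$, the points of the hyperplane $a^\perp$;
- $\mathcal N_1$, the measures with finite second moment and $\nu[a^\top t]=0$;
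- $\mathcal N_2$, all points of $\mathbb R^n$.

For $\theta>0$, put
$$m_i(\theta):=\inf_{\nu\in\mathcal N_i}\nu[\theta q+W],\qquad m_i:=m_i(1).$$
Since $A<\infty$, the function $z$ is continuous and grows quadratically. Hence $\check z(0)$ is the infimum of the heights at $0$ of the chords of $z$ whose endpoints lie on opposite sides of $0$. Together with Jensen's inequality, this gives
$$m_0=z(0),\qquad m_1=\check z(0),\qquad G=m_0-m_1. \tag{9}$$
It also shows that $m_1$ is approached by mixtures of two points $t^\pm$ with $\pm a^\top t^\pm>0$.

**Lemma 3.** *Almost surely, $m_i(\cdot)$ is differentiable at $1$. Its derivative $Y_i$ satisfies $\mathbb EY_i=-\frac13\mathbb Em_i$.*

*Proof.* The function $m_i(\cdot)$ is concave, and $-C_\theta(1+A)^2\le m_i(\theta)\le0$. Each class $\mathcal N_i$ is invariant under dilations. The field $W(\theta^{-2/3}\,\cdot)$ has the law of $\theta^{-1/3}W$, and $\theta q(\theta^{-2/3}t)=\theta^{-1/3}q(t)$. Therefore
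$$\mathbb Em_i(\theta)=\theta^{-1/3}\,\mathbb Em_i.$$
By monotone convergence of difference quotients, both one-sided derivatives at $1$ have mean $-\frac13\mathbb Em_i$. Concavity orders these derivatives, so they agree almost surely. ∎

**Theorem 4.** *Suppose that $Sr^n\to\infty$. Jointly in distribution and with all moments,*
$$
\begin{pmatrix}
c_N(t_N)&Z_N(t_N)&q_N(t_N)\\
\nu_N[c_N]&\nu_N[Z_N]&\nu_N[q_N]\\
c_N(t_N^\dagger)&Z_N(t_N^\dagger)&q_N(t_N^\dagger)
\end{pmatrix}
\longrightarrow
\begin{pmatrix}
m_0&m_0&Y_0\\
m_1&m_1&Y_1\\
m_1&m_0&Y_0
\end{pmatrix}.
$$

*Proof.* Each entry is at most $CK_N$ in absolute value on $\Omega_N$, and at most $Cr^{-2}$ everywhere. So the entries are bounded in every $L^p$, and it suffices to prove convergence in distribution.

*A. Reduction to a pathwise statement.* In probability, $\xi_N\to0$ and $1_{\Omega_N}\to1$. The distance from a fixed $t$ to the rescaled candidates also tends to zero in probability. This convergence is locally uniform, since the distance is $1$-Lipschitz in $t$. By tightness, every subsequence has a further subsequence along which $(W_N,K_N)$ converges jointly.

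The almost sure representation theorem [20, Theorem 1.10.4 and Addendum 1.10.5] realizes weak convergence to a separable limit as almost sure convergence. It does so through measure-preserving maps to the original sample spaces, so the chosen solutions are carried along. We may thus assume that all these convergences hold almost surely. Fix a sample point at which they hold, $A$ is finite, and the derivatives of Lemma 3 exist.

*B. Lower bounds.* Let $\pi_N$ be one of $t_N,\nu_N,t_N^\dagger$, and let $i=0,1,0$, respectively. By Lemma 2, the second moments of $\pi_N$ are bounded, and
$$\pi_N[u_N]=\xi_N-\frac r\lambda\pi_N[c_N]\to0.$$
By (5), $\pi_N[a^\top t]\to0$. Hence $(\pi_N)$ is tight and all its weak limit points lie in $\mathcal N_i$.

For each $\theta>0$, the functions $\theta q_N+W_N$ are bounded below uniformly in $N$. They converge locally uniformly to the continuous function $\theta q+W$. It follows that
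$$\liminf_N\pi_N[\theta q_N+W_N]\ge m_i(\theta). \tag{10}$$

*C. Upper bounds.* Fix $t^\pm$ with $\pm a^\top t^\pm>0$, and choose rescaled candidates $t_N^\pm\to t^\pm$. By (3), $f_N(t_N^\pm)\to a^\top t^\pm$. The mixture $\nu_N'$ of $t_N^\pm$ with $\nu_N'[f_N]=0$ is feasible and has $\nu_N'[c_N]=\nu_N'[Z_N]$. Its weights converge to those of the mixture of $t^\pm$ that lies in $\mathcal N_1$. Taking the infimum over $t^\pm$ gives $\limsup\nu_N[c_N]\le m_1$. By (4) and (10), both $\nu_N[c_N]$ and $\nu_N[Z_N]$ tend to $m_1$.

Let $\tau$ minimize $Z$ on $a^\perp$. For every $s>0$ we have $c_N(\tau\pm se)\to\mp\infty$. So for any bounded sequence $b_N$, the intermediate value theorem gives points $t_N'\to\tau$ with $c_N(t_N')=b_N$. These points satisfy $Z_N(t_N')\to m_0$.

Take $b_N=m_0+\varepsilon$ with $\varepsilon>0$. Then $t_N'$ is eventually feasible in (4). Hence $\limsup c_N(t_N)\le m_0$, and by (4) and (10) both $c_N(t_N)$ and $Z_N(t_N)$ tend to $m_0$.

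Now take $b_N=\nu_N[c_N]$. Then (8) and (10) give $Z_N(t_N^\dagger)\to m_0$ and $s_N\to0$. Thus $c_N(t_N^\dagger)\to m_1$.

*D. The last column.* In all three cases, $\pi_N[Z_N]\to m_i$. Subtracting this from (10) gives
$$\liminf_N\,(\theta-1)\,\pi_N[q_N]\ge m_i(\theta)-m_i(1).$$
Divide by $\theta-1$ and let $\theta$ tend to $1$ from each side. Lemma 3 yields $\pi_N[q_N]\to Y_i$. ∎

It remains to prove that $G>0$. For $n=1$, this follows from the oscillation of Brownian motion at a fixed point. For $n>1$, the relevant point is a random minimizer on $a^\perp$, so we must exclude all points of the hyperplane at once.

**Lemma 4.** *$G>0$ almost surely.*

*Proof.* *A. A consequence of $G=0$.* Let $E$ be the orthogonal complement of $\ker\rho$, and let $d:=\dim E$. Since $|a^\top t|\le\rho(t)$, we have $a\in E$. Thus $E\cap a^\perp$ has dimension $d-1$. Almost surely, $W(t)$ depends only on the projection of $t$ onto $E$. On $E$, the function $\rho$ is a norm, and we write $\mathcal B(y,s)$ for its closed balls.

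Suppose that $G=0$, and let $s$ be a subgradient of $\check z$ at $0$. A minimizer of $Z$ on $a^\perp$ then minimizes $q(t)+W(t)-s\,a^\top t$ on all of $\mathbb R^n$. Project this point onto $E$, and use that $q$ is locally Lipschitz. For any fixed $b>0$, we obtain a positive integer $K$ and a point $t\in E\cap a^\perp$ with $|t|\le K$ such that
$$W(t')\ge W(t)-K\rho(t'-t)\qquad\text{for all }t'\in\mathcal B(t,2b). \tag{11}$$
We show that, for a suitable $b$ and every $K$, such a point exists with probability zero. In proving this we may divide $W$ by $\lambda$, and so assume $\lambda=1$.

*B. A conical shift.* Let $\gamma$ be the standard Gaussian measure on $E$. Put
$$\bar\rho:=\rho*\gamma,\qquad X_y:=\int\big(W(y+\zeta)-W(y)\big)\,\gamma(d\zeta).$$
The Gaussian variable $X_y$ has a variance $\sigma_0^2$ that does not depend on $y$, and
$$\psi(w):=\operatorname{Cov}\big(W(y+w)-W(y),X_y\big)=\tfrac12\big(\rho(w)+\bar\rho(0)-\bar\rho(w)\big).$$
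The function $\bar\rho$ is smooth, even and convex, so $0\le\bar\rho(w)-\bar\rho(0)=O(|w|^2)$. Choose $b>0$ such that
$$\tfrac14\rho(w)\le\psi(w)\le\tfrac12\rho(w)\qquad\text{for }\rho(w)\le b. \tag{12}$$

*C. The probability of a local minimum.* Let $0<\varepsilon\le b/10$. Let $\mathcal E_y$ be the set of continuous functions whose minimizers over $\mathcal B(y,b)$ all lie in $\mathcal B(y,5\varepsilon)$.

If $10\varepsilon<\rho(y-y')\le b/2$, then $\mathcal E_y$ and $\mathcal E_{y'}$ are disjoint. Indeed, the two small balls are disjoint and both lie in each large ball. A function in both sets would have a strictly smaller minimum on each small ball than on the other.

The ball $\mathcal B(0,b/4)$ contains at least $c\varepsilon^{-d}$ points at mutual distances greater than $10\varepsilon$. Since $W$ has stationary increments, it follows that
$$\mathbb P\{W\in\mathcal E_y\}\le C\varepsilon^d\qquad\text{for every }y\in E.$$
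Put $\tilde W:=W+8K\psi(\cdot-y)$. By the Cameron–Martin formula, the increments of $W$ under the density $\exp(8KX_y-32K^2\sigma_0^2)$ have the law of those of $\tilde W$. Hölder's inequality, with exponent $2d$ on this density, gives
$$\mathbb P\{\tilde W\in\mathcal E_y\}\le C_K\,\varepsilon^{d-1/2}. \tag{13}$$

*D. Covering the hyperplane.* Suppose that some $t\in\mathcal B(y,\varepsilon)$ satisfies (11). For $t'\in\mathcal B(y,b)$, (12) gives
$$\tilde W(t')-\tilde W(t)\ge-K\big(\rho(t'-y)+\varepsilon\big)+2K\rho(t'-y)-4K\varepsilon=K\big(\rho(t'-y)-5\varepsilon\big).$$
Hence $\tilde W\in\mathcal E_y$.

The set $\{t\in E\cap a^\perp:|t|\le K\}$ is covered by $C_K\varepsilon^{-(d-1)}$ balls of radius $\varepsilon$. By (13), it contains a point satisfying (11) with probability at most $C_K\varepsilon^{1/2}$. Let $\varepsilon\to0$ and take the union over $K$. ∎

*Proof of Theorem 1.* We have
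$$r^{-2}\Gamma_N=c_N(t_N)-\nu_N[c_N]. \tag{14}$$
Theorem 4 and (9) give the convergence in (i). Lemma 4 then gives $\mathbb P\{\Gamma_N>0\}\to1$. A Dirac solution of $\tilde P$ would be feasible for $\tilde Q$ and would force $\Gamma_N\le0$.

For (ii), note that the proofs of (6) and (7) do not use the candidates. With $D_N$ replaced by $3|e|$, these inequalities hold with probability tending to one, for a tight sequence $K_N$.

Fix $k$. The probability that some rescaled candidate lies in $\{|t|\le k\}$ is at most $CSr^nk^n\to0$. If none does and $\tilde P$ is feasible, then (4), (6), (7) and (14) give
$$r^{-2}\Gamma_N\le2K_N-\tfrac{c_0}2k^2.$$
Let $N\to\infty$ and then $k\to\infty$. ∎

### 3.2 Proof of Theorem 2

*Proof.* By the definition of $\ell$, the functions $\lambda r^{-2}V(\bar x+rt)$ and $q_N(t)-c_N(t)$ differ by a quantity independent of $t$. Theorem 4 therefore gives
$$\lambda r^{-2}\,\mathbb E\big(\mu_N[V]-V(x_N)\big)\to\mathbb E(Y_1-Y_0)+\mathbb E(m_0-m_1),$$
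$$\lambda r^{-2}\,\mathbb E\big(\mu_N[V]-V(x_N^\dagger)\big)\to\mathbb E(Y_1-Y_0).$$
By Lemma 3 and (9),
$$\mathbb E(Y_1-Y_0)=\tfrac13\mathbb E(m_0-m_1)=\tfrac13\mathbb EG.$$
So the two limits are $\frac43\mathbb EG$ and $\frac13\mathbb EG$.

For the empirical risk, (3) says that $\lambda r^{-2}(V_N-\alpha)=Z_N-c_N$. Hence
$$\lambda r^{-2}\,\mathbb E\big(\mu_N[V_N]-V_N(x_N^\dagger)\big)\to-\mathbb EG.$$
Dividing by $r^{-2}\mathbb E\Gamma_N\to\mathbb EG>0$ proves (1) and (2). ∎

### 3.3 Proof of Theorem 3

Write $t=ue+v$ with $v\in a^\perp$. Since $e^\top Hv=0$ and $e^\top He=\kappa$,
$$z(u)=\tfrac\kappa2u^2+y(u),\qquad y(u):=\min_{v\in a^\perp}\big[q(v)+W(ue+v)\big].$$
Let $U(s)$ be the smallest minimizer of $z(u)+su$, and put $U:=U(0)$. We have $|U|\le C(1+A)$, so $U$ has all moments. The next identity removes the convex minorant from the problem.

**Lemma 5.** *$\mathbb E\check z(0)=\mathbb E\big[z(U)+\frac\kappa2U^2\big]$.*

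*Proof.* For every $b\in\mathbb R$, the process $y(b+\cdot)-W(be)$ has the law of $y$. Completing the square shows that $U(s)$ has the law of $U-s/\kappa$. Since $z$ is continuous and grows quadratically, $U(s)$ is also the smallest minimizer of $\check z(u)+su$.

For $\theta>0$, let $u_\theta$ be the unique minimizer of $\check z(u)+\frac\theta2u^2$, and let $\phi(\theta)$ be the minimum. With $\check z'_+$ denoting the right derivative,
$$u_\theta>b\iff\check z'_+(b)+\theta b<0\iff U(\theta b)>b.$$
Thus $\mathbb P\{u_\theta>b\}=\mathbb P\{U>(1+\theta/\kappa)b\}$ for all $b$. That is, $u_\theta$ has the law of $U/(1+\theta/\kappa)$.

The function $\phi$ is concave with derivative $u_\theta^2/2$. Its limits at $0$ and $\infty$ are $z(U)$ and $\check z(0)$. By Tonelli's theorem,
$$\mathbb E\big[\check z(0)-z(U)\big]=\frac{\mathbb EU^2}2\int_0^\infty\frac{d\theta}{(1+\theta/\kappa)^2}=\frac\kappa2\,\mathbb EU^2.\qquad∎$$

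*Proof of Theorem 3.* Positivity follows from Lemma 4. By Lemma 5,
$$\mathbb E\check z(0)\ge\mathbb E\min_{u\in\mathbb R,\ v\in a^\perp}\big[\kappa u^2+q(v)+W(ue+v)\big].$$
Put $\sigma^2:=\lambda^2\rho(e)$, and take $B$ independent of $W$. By the triangle inequality for $\rho$, the increments of $\sigma B(u)+W(v)$ have variances at least as large as those of $W(ue+v)$.

The Sudakov–Fernique inequality [1, Theorem 2.2.3] states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. Apply it to the negatives of our processes on finite sets, and pass to a countable dense set by monotone convergence. This gives
$$\mathbb E\check z(0)\ge\mathbb E\min_u\big[\kappa u^2+\sigma B(u)\big]+\mathbb Ez(0)=-\beta\sigma^{4/3}\kappa^{-1/3}+\mathbb Ez(0).$$
Hence $\mathbb EG\le\beta\Lambda$.

If $n=1$, then $z$ has the law of $\frac\kappa2u^2+\sigma B(u)$. So $z(0)=0$ and $\mathbb Ez(U)=\mathbb Em_2=-2^{1/3}\beta\Lambda$. The number $\frac\kappa2U^2$ is a supergradient of $m_2(\cdot)$ at $1$, so it equals $Y_2$ almost surely. Lemmas 3 and 5 give
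$$\mathbb EG=-\mathbb E(m_2+Y_2)=-\tfrac23\,\mathbb Em_2=\tfrac{2^{4/3}}3\beta\Lambda.\qquad∎$$

## 4 Examples

The numbers below come from evaluating formulas. No simulation is used.

### 4.1 The One-Dimensional Example of Shen and Ito

The first example of [17] has
$$\mathcal X=[-1,1],\qquad J(x)=2-(x+0.6)^2,\qquad h(x,\delta)=x^2+\delta-2,\qquad\alpha=0.05,$$
with $\delta$ standard normal. Let $\Phi$ and $\varphi$ be the normal distribution function and density. Then $V(x)=\Phi(x^2-2)$. Put
$$\bar x:=\sqrt{2-\Phi^{-1}(0.95)}\approx0.5959,\qquad\lambda:=\frac{1+0.6/\bar x}{\varphi(2-\bar x^2)}\approx19.46.$$

For $x>0$ we have $\ell(-x)-\ell(x)=2.4x>0$, so every minimizer of $\ell$ lies in $[0,1]$. On $(0,1]$,
$$\ell'(x)=2x\big[\lambda\varphi(2-x^2)-1-0.6/x\big].$$
The bracket has a positive derivative and vanishes at $\bar x$. Also $a=2\bar x\varphi(2-\bar x^2)>0$. This proves Assumption 1. The violation events are nested half-lines, and Assumption 2 holds with $\rho(t)=a|t|$.

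The optimal value of $P_\alpha$ is therefore $J(\bar x)\approx0.5697$. A measure with the reported cost $0.5601$ may satisfy the sampled constraint, but it cannot satisfy the true one.

Here $a\approx0.1229$, $H\approx6.703$, $\kappa\approx443.6$ and $\Lambda\approx6.862$. For $S\gg N^{1/3}$, our theorems give
$$N^{2/3}\,\mathbb E\Gamma_N\to4.55\ldots,\qquad N^{2/3}\,\mathbb E\big(\mu_N[V]-V(x_N)\big)\to0.31\ldots$$
At $N=2000$, the leading terms are a saving of $0.029$ and an extra risk of $0.002$. The saving reported in [17] is $0.012$. That figure comes from one run with a fixed grid and a safety margin, so only the order of magnitude is comparable.

We make no such claim about the quadrotor example of [17], whose randomized policies mix distant routes.

### 4.2 Joint Chance Constraints

Let $\delta=(\eta,\omega)$ and $h(x,\delta)=\eta-b(x,\omega)$, where the random vector $\eta$ is independent of $\omega$. Suppose that the distribution function $\Psi$ of $\eta$ is $C^1$ with bounded gradient. Suppose also that $b(\cdot,\omega)$ is $C^1$ with an integrable Lipschitz constant $L(\omega)$. This includes linear systems with integrable random coefficients and an independent nondegenerate Gaussian right-hand side.

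Condition on $\omega$, and write $b_x=b(x,\omega)$. The probability in Assumption 2a is at most
$$\Psi(b_x+L\varepsilon\mathbf 1)-\Psi(b_x-L\varepsilon\mathbf 1)\le CL\varepsilon.$$
The probability of $\Delta_x\triangle\Delta_y$ equals $\Psi(b_x)+\Psi(b_y)-2\Psi(b_x\wedge b_y)$, where $\wedge$ is the componentwise minimum. A first-order expansion and dominated convergence give Assumption 2 with
$$\rho(t)=\mathbb E\sum_i\partial_i\Psi\big(b(\bar x,\omega)\big)\,\big|\nabla_xb_i(\bar x,\omega)^\top t\big|.$$
Background on such probability functions can be found in [16].

## 5 Conclusions

For a regular chance-constrained problem with no duality gap, the sample linear program still randomizes once it has more than order $N^{n/3}$ candidates. Its saving has order $N^{-2/3}$. The accompanying risk is worth four thirds of that saving in expectation, and a cost-matched deterministic decision recovers the excess third.

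The results are asymptotic for a fixed problem. Two questions remain open:

- Is the one-dimensional value $0.6641\ldots$ the best constant in Theorem 3 for every dimension?
- What replaces $4/3$ in the critical regime $S\asymp N^{n/3}$, where the discrete candidates break the dilation invariance used in Lemma 3?
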